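\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\begin{frontmatter}

\title{Resolution limits for the synaptic weights of stochastic neurons with variable-length memory and unknown spiking rate function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how accurately spike trains determine the synaptic weights of a neuron whose spiking rate function is unknown. The model is the finite, fully observed network of Ferreira, Pacola, Schiavone and Pena, in which maximum likelihood is consistent when that function is known. Without this knowledge only the direction of the weight vector is meaningful, and for a finite memory bound $K$ only finitely many directions are identifiable. For a fixed number of neurons (at least three), we find the exact order of the diameter of the set of indistinguishable directions. It is $1/K$ in the worst case. For a uniformly random direction with prescribed signs and $m\ge3$ nonzero entries, it is $K^{-m}$ in probability if the inputs are all excitatory or all inhibitory, and $K^{-2m}/\log K$ if both kinds are present. Suppose next that $T$ bins are recorded and that the rate function lies in a fixed small Lipschitz neighborhood of a reference function with slope locally bounded below, such as the logistic function. Then the optimal estimation errors have the same three orders with $K$ replaced by $\min\{K,\log T\}$, and one estimator attains all of them. For a H\"older neighborhood of order $\beta>1$ of the logistic function and unbounded memory, the minimax rate is $T^{-(\beta-1)/(2\beta+1)}$ up to logarithmic factors.
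\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec1}

A simultaneous recording of several neurons raises two questions: which neurons act on a given one, and how strongly. An extracellular electrode does not see the membrane potential, so the answers depend on what is assumed about the spiking rate function that converts potentials into spikes. This function is rarely known precisely.

In the model of \citet{GL13} and its variants, the first question can be answered without it. \citet{DGLO19} recover the interaction graph by comparing empirical spiking frequencies after different pasts. In continuous time, \citet{DGNP22}, \citet{DS26} and \citet{DGNPP27} classify synapses as excitatory, inhibitory or absent. For Hawkes networks, \citet{L26} show that the observation time needed to recover the graph is logarithmic in the number of nodes.

\citet{FPSP24} address the second question as well. In their model the potential is a weighted count of the spikes received since the neuron last fired, halved once for every elapsed bin, and the memory is truncated at $K$ bins. Their Theorem~1 gives consistency of the maximum likelihood estimator of the weights. It is stated for rate functions that are strictly increasing, Lipschitz and bounded away from $0$ and $1$. The estimator, however, needs the function itself, which they take to be logistic. We ask how much of this theorem can be kept when the function is not given.

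The neuron is then a monotone single-index model \citep{Han87}. For independent observations with continuous covariates, the direction of the index can be estimated at a polynomial rate \citep{BDJ19}, and at the parametric rate when the link is smooth \citep{HHI93}; see \citet{Pan03} for stimulus-driven neurons. With finitely many covariate values it is in general only confined to a polyhedron \citep{BH88,Hor09,CL19}. In binary choice models, \citet{Kom13} computes sharp bounds and studies them as the support of one regressor becomes dense, and \citet{KKN24} estimate the identified set. The covariates of our neuron fit none of these settings exactly. They form a union of grids at geometrically decreasing scales, all lying in the positive orthant, and the fine grids are visited exponentially rarely.

In this paper we determine what such covariates reveal about the direction of the weight vector, for a fixed number of neurons. Put $k=K$ for an infinite recording and $k=\min\{K,\log T\}$ for a recording of $T$ bins. In the latter case we let the rate function range over a small Lipschitz neighborhood of a reference function with slope locally bounded below. The best possible accuracy then has the following orders.
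\begin{center}
\begin{tabular}{ll}
\hline
Worst-case weights & $k^{-1}$\\
Typical weights, $m\ge3$ inputs of one sign & $k^{-m}$\\
Typical weights, $m\ge3$ inputs of both signs & $k^{-2m}/\log k$\\
\hline
\end{tabular}
\end{center}
``Typical'' refers to the uniform distribution on directions with given signs. Lower and upper bounds match up to constants in each line. For H\"older rate functions we also find the minimax rate, up to factors logarithmic in that rate.

The first two orders are those that classical Diophantine approximation associates with a single grid of side $k$. What we show there is that comparing different grids brings no gain. The third line is the main finding. When excitation and inhibition nearly cancel, the potential after a short silence can be close to the potential after a much longer one. Comparisons of this kind double the exponent, and the number of useful time lags supplies the logarithm. Our proof uses the pairwise independence argument behind the Khintchine--Groshev theorem \citep{Spr79}, extended to a sparse family of vectors at several scales. The statistical lower bounds rest on the usual comparison of nearby laws \citep{Tsy09}.

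Section~\ref{sec2} comments on the experimental meaning of the results. Sections~\ref{sec3} and~\ref{sec4} fix the notation and the model. Section~\ref{sec5} treats identification (Theorem~\ref{thm1}) and Section~\ref{sec6} treats estimation (Theorems~\ref{thm2} and~\ref{thm3}). The proofs are in Section~\ref{sec7}, and Section~\ref{sec8} lists what remains open.

\section{Experimental significance}
\label{sec2}

Estimated weights are often used quantitatively. For instance, \citet{FPSP24} insert them as conductances in a simulated hippocampal circuit. By Theorem~\ref{thm1}, the signs and the ranking of the weights onto a neuron are properties of the spike trains, while their ratios depend in part on the assumed rate function. As an example, take $K=3$ and two inputs. The spike trains of a logistic neuron with weights $(1,3)$ have exactly the same law as those of a neuron with weights $(1,300)$ and another increasing rate function. No goodness-of-fit test can separate the two. Longer memory reduces this ambiguity, and our results say by how much.

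\section{Notations}
\label{sec3}

We write $|x|$ for the Euclidean norm, $x\cdot y$ for the scalar product and $e_j$ for the coordinate vectors. The unit sphere of $\RR^d$ is $\mathcal S$, and $\sgn$ acts coordinatewise, with $\sgn 0=0$. For a sign vector $s\in\{-1,0,1\}^d$ with $m\ge2$ nonzero entries, let $\mathcal S_s=\{\omega\in\mathcal S:\sgn\omega=s\}$. This is an open part of a sphere of dimension $m-1$, and $\mu_s$ is the uniform probability on it. We call $s$ \emph{pure} if its nonzero entries are equal and \emph{mixed} otherwise, and we set
\begin{equation}
\epsilon_s(k):=\begin{cases}k^{-m},& s\text{ pure},\\ k^{-2m}/\log k,& s\text{ mixed}.\end{cases}
\end{equation}

Positive constants $c,C$ may change from line to line. They, and the meaning of ``large'', may depend on the fixed quantities $N,\delta,\phi_0,\eta,\beta,\gamma$ introduced below. They never depend on $K$, on $T$ or on the unknown parameters.

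\section{Neuronal Network Model}
\label{sec4}

There are $N\ge3$ neurons, all observed, and $X_t(j)\in\{0,1\}$ indicates a spike of neuron $j$ in bin $t$. We fix a postsynaptic neuron $i$ and label the others $1,\dots,d$, where $d=N-1$. The memory bound $K\in\{2,3,\dots\}\cup\{\infty\}$ is known. The \emph{age} of $i$ and the input counts at time $t$ are
\[
A_t:=\min\bigl\{K-1,\ \min\{a\ge0:X_{t-a}(i)=1\}\bigr\},\qquad n_t(j):=\sum_{t-A_t<t'\le t}X_{t'}(j).
\]
We call $(A_t,n_t)$ the \emph{context} at time $t$, and to a context $u=(a,n)$ we attach the vector $z(u)=2^{-a}n\in\RR^d$. Given the past $\mathcal F_t$, the neurons update independently, and
\begin{equation}
\PP\bigl(X_{t+1}(i)=1\mid\mathcal F_t\bigr)=\phi\bigl(\omega\cdot 2^{-A_t}n_t\bigr),
\label{eq:model}
\end{equation}
where $\omega=(\omega_{1\to i},\dots,\omega_{d\to i})$. For finite $K$ this is the model of \citet{FPSP24}. Following their assumptions, we fix $\delta\in(0,1/2)$ and call $\phi$ \emph{admissible} if it is strictly increasing and Lipschitz, with values in $[\delta,1-\delta]$.

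The spiking probabilities of the other neurons are arbitrary functions of the past with values in $[\delta,1-\delta]$, not depending on $(\omega,\phi)$. For instance, they may be given by \eqref{eq:model} with other weights and rate functions. The past up to time $0$ is fixed and contains a spike of $i$. We refer to these functions and this past as the \emph{environment}. Our lower bounds hold in every environment, even a known one, and all constants are uniform over environments. The law of the process is denoted by $\PP_{\omega,\phi}$.

A positive multiple of $\omega$ can be absorbed into $\phi$, so we assume that $\omega\in\mathcal S$. Finally, put
\[
\mathcal Z_k:=\bigcup_{a=0}^{k}2^{-a}\{0,\dots,a\}^d,\qquad \mathcal D_k:=\{z-z':z,z'\in\mathcal Z_k\}.
\]

\section{Synaptic weights identification}
\label{sec5}

Let $K<\infty$ and let $\phi$ be admissible. The \emph{identified set} $\mathcal C_K(\omega)$ consists of the $\theta\in\mathcal S$ such that $\PP_{\theta,\psi}=\PP_{\omega,\phi}$ for some admissible $\psi$. The first item below is the classical description of such a set, specialized to our model. It shows that the set does not depend on $\phi$.

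\begin{teo}
\label{thm1}
For $N\ge3$ and $2\le K<\infty$, the following holds.
\begin{enumerate}
\item \textbf{(Identified set).} We have
\[
\mathcal C_K(\omega)=\{\theta\in\mathcal S:\sgn(\theta\cdot y)=\sgn(\omega\cdot y)\text{ for all }y\in\mathcal D_{K-1}\}.
\]
In particular, $\mathcal C_K(\omega)=\{\omega\}$ for only finitely many $\omega$.
\item \textbf{(Worst case).} We have $c/K\le\sup_{\omega\in\mathcal S}\diam\mathcal C_K(\omega)\le C/K$.
\item \textbf{(Typical case).} Let $s$ have $m\ge3$ nonzero entries and let $\gamma>0$. There are $c,C>0$ such that, for all large $K$,
\[
\mu_s\bigl\{\omega:\ c\,\epsilon_s(K)\le\diam\mathcal C_K(\omega)\le C\epsilon_s(K)\bigr\}\ge1-\gamma .
\]
\end{enumerate}
\end{teo}

For $K=3$ and $d=2$ we have $\mathcal D_2=\frac14\{-2,\dots,2\}^2$. All positive weight vectors with $\omega_2>2\omega_1$ are therefore equivalent, which gives the example of Section~\ref{sec2}.

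\section{Synaptic weights estimation procedure}
\label{sec6}

We now observe the network up to time $T$. Fix an admissible reference function $\phi_0$ whose difference quotients on $[-d,d]$ are at least some $\kappa>0$. The main example is a logistic function of any gain, modified outside $[-d,d]$, with $\delta$ small enough. Fix also $\eta\in(0,1/2]$ and let
\[
\Phi:=\bigl\{v\mapsto\phi_0(v+g(v)):\ g(0)=0,\ g\text{ is }\eta\text{-Lipschitz}\bigr\}.
\]
Every $\phi\in\Phi$ is admissible. Potentials lie in $[-\sqrt d/2,\sqrt d/2]$, where the difference quotients of $\phi$ are at least $\kappa/2$. Since $\eta$ can be arbitrarily small, the lower bounds below apply to a rate function that is almost known.

For a context $u$, let $M(u)$ be the number of times $t\in\{1,\dots,T-1\}$ at which it occurs, and let $\hat p(u)$ be the fraction of these times at which $X_{t+1}(i)=1$. We call $u$ \emph{frequent} if its age is at most $\log_2T$ and $M(u)\ge T^{3/4}$. Our estimator compares empirical frequencies, as in \citet{DGLO19}, and retains only their order, as in \citet{Han87}.

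\begin{definition}
A vector $\theta\in\mathcal S$ is \emph{feasible} if $\theta\cdot z(u)>\theta\cdot z(u')$ for all frequent contexts $u,u'$ with $\hat p(u)-\hat p(u')>T^{-1/3}$. The estimator $\hat\omega_T$ is a feasible vector with the fewest nonzero entries. If there is no feasible vector, $\hat\omega_T=e_1$.
\end{definition}

This estimator does not use $\phi_0$, $\eta$, $\delta$ or the environment. To measure the performance of an arbitrary estimator $\tilde\omega$ at typical weights, put
\[
\mathcal E_s(\tilde\omega,\rho):=\int\sup_{\phi\in\Phi}\PP_{\omega,\phi}\bigl(|\tilde\omega-\omega|>\rho\bigr)\,\mu_s(d\omega).
\]
The integrand is lower semicontinuous, hence measurable.

\begin{teo}
\label{thm2}
Let $N\ge3$, $2\le K\le\infty$ and $k=\min\{K,\log T\}$. For all large $T$, the following holds.
\begin{enumerate}
\item \textbf{(Interaction neighborhood).} If $\phi\in\Phi$ and every nonzero entry of $\omega$ has modulus at least $2T^{-1/4}$, then $\PP_{\omega,\phi}(\sgn\hat\omega_T\ne\sgn\omega)\le CT^{-2}$.
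\item \textbf{(Worst case).} We have
\[
\frac ck\le\inf_{\tilde\omega}\sup_{\omega\in\mathcal S,\,\phi\in\Phi}\EE_{\omega,\phi}|\tilde\omega-\omega|\le\sup_{\omega\in\mathcal S,\,\phi\in\Phi}\EE_{\omega,\phi}|\hat\omega_T-\omega|\le\frac Ck .
\]
\item \textbf{(Typical case).} Let $s$ have $m\ge3$ nonzero entries and let $\gamma>0$. There are $c,C>0$ such that, whenever $k$ is large,
\[
\inf_{\tilde\omega}\mathcal E_s\bigl(\tilde\omega,c\,\epsilon_s(k)\bigr)\ge1-\gamma\qquad\text{and}\qquad\mathcal E_s\bigl(\hat\omega_T,C\epsilon_s(k)\bigr)\le\gamma .
\]
\end{enumerate}
\end{teo}

Smoothness helps, because the leak drives the potential towards $0$, where a smooth function is nearly linear. Let $\beta>1$ and $\ell=\lceil\beta\rceil-1$. Let $\Phi^\beta\subset\Phi$ be obtained by requiring that $g',\dots,g^{(\ell)}$ be bounded by $\eta$ and that $g^{(\ell)}$ be H\"older with exponent $\beta-\ell$ and constant $\eta$.

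\begin{teo}
\label{thm3}
Let $N\ge3$, $2\le K\le\infty$ and $\beta>1$, and suppose that $\phi_0$ is infinitely differentiable. Put
\[
\lambda:=\log_2\frac1{1-\phi_0(0)},\qquad k:=\min\Bigl\{K,\frac{\log_2T}{2\beta+\lambda}\Bigr\}.
\]
Whenever $k$ is large,
\[
k^{-C}2^{-(\beta-1)k}\le\inf_{\tilde\omega}\sup_{\omega\in\mathcal S,\,\phi\in\Phi^\beta}\EE_{\omega,\phi}|\tilde\omega-\omega|\le k^{C}2^{-(\beta-1)k}.
\]
\end{teo}

For a logistic $\phi_0$ we have $\lambda=1$. With $K=\infty$ the rate is then $T^{-(\beta-1)/(2\beta+1)}$ up to logarithms, which is the rate of \citet{Sto80} for a derivative at a point. No finite $\beta$ restores the parametric rate.

\section{Proofs}
\label{sec7}

Theorem~\ref{thm1} follows from three geometric lemmas, which we then reuse for Theorems~\ref{thm2} and~\ref{thm3}. In the lemmas $k$ is a positive integer. We shall use the inequality
\begin{equation}
\Bigl|\frac x{|x|}-\frac y{|y|}\Bigr|\le\frac{2|x-y|}{|y|}\qquad(x,y\ne0).
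\label{eq:normalize}
\end{equation}

\subsection{Proof of Theorem \ref{thm1}}

\subsubsection{Identified set}

A context $u$ of age $a\le K-1$ is produced by a spike of $i$ followed by $a$ prescribed configurations. Thus
\begin{equation}
\PP\bigl(u\text{ occurs at time }t+a+1\mid\mathcal F_t\bigr)\ge\delta^{N(a+1)}.
\label{eq:reach}
\end{equation}
It follows that $\PP_{\theta,\psi}=\PP_{\omega,\phi}$ if and only if $\psi(\theta\cdot z)=\phi(\omega\cdot z)$ for all $z\in\mathcal Z_{K-1}$. As $\phi$ and $\psi$ are strictly increasing, this forces the stated signs to agree. Conversely, if they agree, then $\theta\cdot z\mapsto\omega\cdot z$ is a well-defined strictly increasing map on a finite set. Extend it to a strictly increasing piecewise linear function $h$ with finitely many pieces, and take $\psi=\phi\circ h$. There are finitely many sign patterns, so item 1 is proved.

We now introduce the two notions used to bound the diameter. If $\omega$ has support $\mathcal V$, its \emph{separation} is
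\[
\sigma_k(\omega):=\min\bigl\{|\omega\cdot y|/|y|:\ y\in\mathcal D_k\setminus\{0\}\text{ supported in }\mathcal V\bigr\}.
\]
The set $\mathcal D_k$ is stable under setting coordinates to zero. Hence, for $\theta$ supported in $\mathcal V$,
\begin{equation}
\sigma_k(\omega)\,|(\theta-\omega)\cdot y|\le|\theta-\omega|\,|\omega\cdot y|\qquad\text{for all }y\in\mathcal D_k .
\label{eq:sep}
\end{equation}
Every such $\theta\in\mathcal S$ with $|\theta-\omega|<\sigma_{K-1}(\omega)$ therefore lies in $\mathcal C_K(\omega)$, and
\begin{equation}
\diam\mathcal C_K(\omega)\ge\sigma_{K-1}(\omega)\qquad\text{if }|\mathcal V|\ge2 .
\label{eq:diam}
\end{equation}

Next, say that $\theta\in\mathcal S$ is \emph{$k$-compatible} with $\omega$ if
\[
\theta\cdot y>0\quad\text{for all }y\in\mathcal D_k\text{ with }\omega\cdot y\ge4^{-k}.
\]
Every element of $\mathcal C_K(\omega)$ is $(K-1)$-compatible with $\omega$. It also has the same sign vector as $\omega$, because $e_j/2\in\mathcal D_1$. The margin $4^{-k}$ will be needed for estimation.

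Two properties of $\mathcal D_k$ are used throughout. It contains $2^{-k}\{-k,\dots,k\}^d$. Moreover, each of its elements is a scalar multiple of an integer vector
\begin{equation}
q=2^bn-n',\qquad b\in\{0,1,2,\dots\},\quad n,n'\in\{0,\dots,k\}^d .
\label{eq:q}
\end{equation}

\subsubsection{Worst case}

\begin{lemma}
\label{lem:worst}
(a) If $\theta$ is $k$-compatible with $\omega$, then $|\theta-\omega|\le C/k$.

(b) For every $k\ge1$ there is $\omega\in\mathcal S$ with support $\{1,2\}$ and $\sigma_k(\omega)\ge1/(13k)$.
\end{lemma}

\begin{proof}
(a) We may assume that $k$ is large. We use only vectors of $2^{-k}\{-k,\dots,k\}^d$, so after permuting coordinates and changing signs we may assume that $\omega_1=\max_j|\omega_j|\ge d^{-1/2}\ge2^{-k}$. Fix $j\ne1$, and put $L=\lfloor k/2\rfloor$ and $l=\lfloor L\omega_j/\omega_1\rfloor$. The vectors
\[
e_1,\qquad Le_j-(l-1)e_1,\qquad (l+2)e_1-Le_j
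\]
have entries in $[-k,k]$, and their scalar products with $\omega$ are at least $\omega_1$. Their scalar products with $\theta$ are therefore positive. Thus $\theta_1>0$ and $|\theta_j/\theta_1-\omega_j/\omega_1|\le2/L$. Now apply \eqref{eq:normalize}.

(b) Work in $\RR^2$. Let $\alpha=1/(12k)$ and $\omega=(\cos(\pi/4+\alpha),\sin(\pi/4+\alpha))$. For $q\ne0$ as in \eqref{eq:q}, put $S=q_1+q_2$ and $D=q_2-q_1$. Then
\[
\frac{|\omega\cdot q|}{|q|}=\frac{|S\cos\alpha+D\sin\alpha|}{\sqrt{S^2+D^2}} .
\]
If $S=0$, this equals $\sin\alpha\ge1/(13k)$. Otherwise $q_1,q_2\ge-k$ gives $|D|\le|S|+2k\le3k|S|$. The ratio is then at least $(\cos\alpha-1/4)/(\sqrt{10}\,k)\ge1/(13k)$.
\end{proof}

Item 2 follows from Lemma~\ref{lem:worst} with $k=K-1$ and from \eqref{eq:diam}.

\subsubsection{Typical case: lower bound}

In the next two lemmas we discard the coordinates on which $s$ vanishes and work in $\RR^m$.

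\begin{lemma}
\label{lem:sep}
Let $m\ge2$ and $\gamma>0$. There is $c>0$ such that $\mu_s\{\sigma_k\le c\,\epsilon_s(k)\}\le\gamma$ for all large $k$.
\end{lemma}

\begin{proof}
For each $q\ne0$ we have $\mu_s\{|\omega\cdot q|\le\rho|q|\}\le C\rho$. It remains to count the vectors \eqref{eq:q} that matter.

Let $s$ be pure. Choose $\tau\in(0,1)$ such that $\min_j|\omega_j|\ge\tau$ outside a set of measure $\gamma/2$. For such $\omega$, the nonnegativity of $n$ gives
\[
|\omega\cdot q|\ge\tau|2^bn|-|n'|\ge\tau|q|-2k\sqrt m .
\]
If $\rho\le\tau/2$, the inequality $|\omega\cdot q|\le\rho|q|$ thus forces $|q|\le4k\sqrt m/\tau$. There are at most $Ck^m$ such integer vectors, so $\mu_s\{\sigma_k\le\rho\}\le\gamma/2+Ck^m\rho$.

Let $s$ be mixed. There are at most $Ck^{2m}\log k$ vectors \eqref{eq:q} with $2^b\le k^{2m+2}$, and they include all vectors $n$ and $-n'$. Any other vector \eqref{eq:q} has $n\ne0$, and by \eqref{eq:normalize} its direction is within $Ck^{-2m-1}$ of that of $n$. Hence
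\[
\mu_s\{\sigma_k\le\rho\}\le Ck^{2m}(\log k)\bigl(\rho+k^{-2m-1}\bigr).
\]
In both cases, take $\rho=c\,\epsilon_s(k)$ with $c$ small.
\end{proof}

\subsubsection{Typical case: upper bound}

\begin{lemma}
\label{lem:pin}
Let $m\ge3$ and $\gamma>0$. There is $C$ such that, for all large $k$ and all $\omega$ outside a set of $\mu_s$-measure at most $\gamma$, every $\theta\in\mathcal S_s$ that is $k$-compatible with $\omega$ satisfies $|\theta-\omega|\le C\epsilon_s(k)$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to an approximation problem.} Put $r=m-1\ge2$. The set $\mathcal D_k$ is invariant under negation and under permutations of coordinates. We may therefore assume that $s_m=-1$ and, in the mixed case, that $s_1=1$. Write $\omega$ as a positive multiple of $(x,-1)$, with $x$ in an open orthant of $\RR^r$. Under $\mu_s$ the vector $x$ has a bounded density. Fix a compact subset $B$ of the orthant that carries mass at least $1-\gamma/2$.

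Consider the points $\xi\in(0,1)^r$ such that, for all $x\in B$,
\begin{equation}
|\xi\cdot x|<\tfrac12\quad\text{(pure case)},\qquad\quad 0<\xi\cdot x<\tfrac12\quad\text{(mixed case)}.
\label{eq:cone}
\end{equation}
They form an open set. It is nonempty, since it contains points near a small positive multiple of $e_1$. Choose $r$ linearly independent points in it, and closed cubes $U_1,\dots,U_r$ centered at them and contained in the set. If the cubes are small enough, they have two further properties. First, the sets $2^bU_l$, $b\ge0$, are disjoint for each $l$. Second, for every $w\in\RR^r$ there are $l$ and $\varsigma\in\{-1,1\}$ with
\begin{equation}
\varsigma\,\xi\cdot w\le-c|w|\qquad\text{for all }\xi\in U_l .
\label{eq:span}
\end{equation}

Let $\rho=\Gamma\epsilon_s(k)$, where $\Gamma\ge1$ is fixed. Until $\Gamma$ is chosen, the constants $c,C$ do not depend on it, although the meaning of ``large $k$'' may.

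\smallskip
\noindent\textbf{Claim.} \emph{Fix $U=U_l$ and $\varsigma\in\{-1,1\}$, and let $k$ be large. For all $x\in B$ outside a set of Lebesgue measure $C(\Gamma^{-1}+k^{-1/2})$, there are $(q,q_*)\in\ZZ^r\times\ZZ$, $a\le k$ and $H\ge1$ such that}
\begin{equation}
2^{-a}(q,q_*)\in\mathcal D_k,\qquad q\in HU,\qquad \varsigma(q\cdot x-q_*)\in[\rho H,2\rho H].
\label{eq:claim}
\end{equation}

Grant the claim and choose $\Gamma$ large. For large $k$, outside a set of $\mu_s$-measure $\gamma$, we have $x\in B$ and \eqref{eq:claim} is solvable for all $2r$ pairs $(l,\varsigma)$. Let $\theta\in\mathcal S_s$ be $k$-compatible with $\omega$, and write it as a positive multiple of $(x+w,-1)$. Take $(l,\varsigma)$ from \eqref{eq:span}, and let $y=\varsigma2^{-a}(q,q_*)$ come from \eqref{eq:claim}. Then $\omega\cdot y\ge c2^{-k}\rho\ge4^{-k}$, so $\theta\cdot y>0$. This gives
\[
0<\varsigma(q\cdot x-q_*)+\varsigma\,q\cdot w\le2\rho H-cH|w| .
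\]
Thus $|w|\le C\rho$, and \eqref{eq:normalize} yields the lemma.

\smallskip
\emph{Step 2: independence.} Let $f$ be a continuous probability density on $\RR^r$, positive on $B$, such that $\int e^{2\pi\mathrm i\,\xi\cdot x}f(x)\,dx=0$ for $|\xi|\ge1$. A product of sufficiently wide Fej\'er kernels has these properties. Since $f\ge c$ on $B$, it suffices to bound the probability of the exceptional set of the claim when $x$ has density $f$.

Computing Fourier coefficients on the torus gives two facts. If $|\xi|\ge1$, then $\xi\cdot x$ is uniform modulo $1$. If in addition $\xi'$ is at distance at least $1$ from the line $\RR\xi$, then $\xi\cdot x$ and $\xi'\cdot x$ are independent modulo $1$, because $|j\xi+j'\xi'|\ge1$ for all $(j,j')\in\ZZ^2\setminus\{0\}$. For the same reason, independence holds whenever $\xi$ and $\xi'$ are non-parallel integer vectors. Recall that an integer vector is \emph{primitive} if its entries have no common prime factor. Distinct primitive vectors with positive entries are never parallel.

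\smallskip
\emph{Step 3: the claim in the pure case.} Take $H=a=k$. As $r\ge2$, the cube $kU$ contains at least $ck^r$ primitive vectors $q$. The events
\[
\{q\cdot x\in\ZZ+\varsigma[\rho k,2\rho k]\}
\]
are pairwise independent and have probability $\rho k$. The sum of these probabilities is at least $c\rho k^{m}=c\Gamma$. By Chebyshev's inequality, one of the events occurs with probability at least $1-C/\Gamma$. If also $x\in B$, the corresponding integer $q_*$ satisfies $|q_*|\le k/2+2\rho k\le k$. Hence $2^{-k}(q,q_*)\in\mathcal D_k$.

\smallskip
\emph{Step 4: the candidates in the mixed case.} Put $L=\lfloor k/2\rfloor$, and let $U'$ be the cube concentric with $U$ with half its side. For each integer $b$ with
\[
2L\le2^b\le L^{5/4},
\]
let $H_b=2^bL$, and let $\mathcal Q_b$ be the set of primitive vectors of the form
\[
q=2^bn-n',\qquad n\in LU'\cap\ZZ^r,\quad n'\in\{0,\dots,L\}^r .
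\]
This representation is unique, because $2^b>L$. For large $k$ we have $\mathcal Q_b\subset H_bU$, so the sets $\mathcal Q_b$ are disjoint. Let $\mathcal Q$ be their union.

To count its elements, fix $b$ and $n$ and draw $n'$ uniformly. Then $q_1$ and $q_2$ are independent, and each is uniform on $L+1$ consecutive positive integers not exceeding $L^{9/4}$. They share a prime factor $p\le L$ with probability at most
\[
\sum_{p\le L}\Bigl(\frac1p+\frac1L\Bigr)^2\le\sum_p\frac1{p^2}+o(1)\le0.46+o(1).
\]
Moreover, $q_1$ has at most two prime factors larger than $L$, and each of them divides at most one possible value of $q_2$. So at least half of the choices of $n'$ give a primitive vector. The number of values of $b$ is of order $\log k$, and therefore
\begin{equation}
ck^{2r}\log k\le|\mathcal Q|\le Ck^{2r}\log k .
\label{eq:count}
\end{equation}

For $q\in\mathcal Q_b$ put $\xi_q=2^{-b}q\in LU$ and
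\[
E_q:=\bigl\{q\cdot x\in2^b\ZZ-\{0,\dots,L\}+\varsigma[\rho H_b,2\rho H_b]\bigr\}.
\]
Note that $\rho H_b\le\Gamma k^{-6+9/4}\to0$. Suppose that $x\in B$ and that $E_q$ occurs. Then $\varsigma(q\cdot x-q_*)\in[\rho H_b,2\rho H_b]$ for some $q_*=2^b\nu-\nu'$ with $\nu\in\ZZ$ and $\nu'\in\{0,\dots,L\}$. We have
\[
|\nu-\xi_q\cdot x|\le2^{-b}(L+2\rho H_b)<1,\qquad 0<\xi_q\cdot x<L/2,
\]
so that $0\le\nu\le L$. The positivity of $\xi_q\cdot x$ comes from \eqref{eq:cone}, and it is the only place where both signs are needed. Since $L+b\le k$,
\[
2^{-L-b}(q,q_*)=2^{-L}(n,\nu)-2^{-L-b}(n',\nu')\in\mathcal D_k .
\]
Thus \eqref{eq:claim} holds. It remains to show that some $E_q$ is likely to occur.

\smallskip
\emph{Step 5: the second moment.} The event $E_q$ depends only on $\xi_q\cdot x$ modulo $1$. By Step 2 its probability is
\[
P:=(L+1)\rho H_b2^{-b}=\rho L(L+1),
\]
whatever the value of $b$. Let $Y$ be the number of events $E_q$ that occur. By \eqref{eq:count},
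\[
\EE Y=|\mathcal Q|P\ge c\rho k^{2m}\log k=c\Gamma .
\]

Call $\tilde q\in\mathcal Q\setminus\{q\}$ \emph{aligned} with $q$ if $\xi_{\tilde q}$ is at distance less than $1$ from $\RR\xi_q$. If it is not aligned, then $E_q$ and $E_{\tilde q}$ are independent. If it is aligned, the vector $n$ in its representation lies in $[0,L]^r$ and within $1+\sqrt r$ of that line, which leaves at most $Ck$ choices. Hence at most $Ck^{r+1}\log k\le C|\mathcal Q|/k$ vectors are aligned with $q$.

For an aligned pair we use a cruder bound. The event $E_q$ forces $q\cdot x$ to be within $2\rho L^{9/4}$ of an integer, and likewise for $\tilde q$. As $q$ and $\tilde q$ are non-parallel integer vectors, Step 2 gives
\[
\PP(E_q\cap E_{\tilde q})\le16\rho^2L^{9/2}\le16P^2L^{1/2}.
\]
Consequently $\operatorname{Var}Y\le\EE Y+Ck^{-1/2}(\EE Y)^2$. Chebyshev's inequality gives $\PP(Y=0)\le C(\Gamma^{-1}+k^{-1/2})$, which proves the claim.
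\end{proof}

Item 3 follows from \eqref{eq:diam} and from Lemmas~\ref{lem:sep} and~\ref{lem:pin}, applied with $k=K-1$ and with $\gamma/2$ in place of $\gamma$. This completes the proof of Theorem~\ref{thm1}.

\subsection{Proof of Theorem \ref{thm2}}

We use two integers $k^+$ and $k^-$, both within constant factors of $k$. The quantities $\epsilon_s(k^\pm)$ are then within constant factors of $\epsilon_s(k)$ when $k$ is large.

\subsubsection{Lower bounds}

Let $k^+=\min\{K-1,\lceil2\log_2T\rceil\}$.

\begin{lemma}
\label{lem:tv}
Let $\omega,\theta\in\mathcal S_s$ satisfy $|\theta-\omega|\le\eta\,\sigma_{k^+}(\omega)$. There is $\phi\in\Phi$ such that the laws of the sample under $\PP_{\omega,\phi}$ and $\PP_{\theta,\phi_0}$ are within $\zeta_T:=C(\log T)/T$ in total variation.
\end{lemma}

\begin{proof}
We may assume that $\theta\ne\omega$. By \eqref{eq:sep}, the rule $g(\omega\cdot z)=(\theta-\omega)\cdot z$, for $z\in\mathcal Z_{k^+}$, defines an $\eta$-Lipschitz function on a finite set, with $g(0)=0$. Extend it to $\RR$ with the same Lipschitz constant and put $\phi(v)=\phi_0(v+g(v))$. The two models have equal spiking probabilities at all ages up to $k^+$. If $k^+=K-1$, their laws coincide. Otherwise, at any larger age both probabilities are within $Ck^+2^{-k^+}\le C(\log T)/T^2$ of $\phi_0(0)$. Coupling the two processes bin by bin gives the bound.
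\end{proof}

For item 2, take $\omega$ from Lemma~\ref{lem:worst}(b) with $k^+$ in place of $k$. Take $\theta$ with the same signs and $|\theta-\omega|=\eta/(13k^+)$, and $\phi$ from Lemma~\ref{lem:tv}. By the triangle inequality, every estimator satisfies
\begin{equation}
\EE_{\omega,\phi}|\tilde\omega-\omega|+\EE_{\theta,\phi_0}|\tilde\omega-\theta|\ge|\theta-\omega|\,(1-\mathrm{TV}),
\label{eq:twopoint}
\end{equation}
where $\mathrm{TV}$ is the total variation distance between the laws of the sample. The right side is at least $c/k$.

For item 3, Lemma~\ref{lem:sep} provides $\rho\ge c\,\epsilon_s(k)$ such that $G=\{\sigma_{k^+}>\rho\}$ has $\mu_s(G)\ge1-\gamma/3$. Let $\theta_1,\dots,\theta_J\in\mathcal S_s$ be an $\eta\rho$-net of $\mathcal S_s$ with $J\le C\rho^{1-m}$, and let $\tau\in(0,1)$. For $\omega\in G$, Lemma~\ref{lem:tv} applied with the nearest $\theta_l$ gives
\[
\inf_{\phi\in\Phi}\PP_{\omega,\phi}\bigl(|\tilde\omega-\omega|\le\tau\rho\bigr)\le\zeta_T+\sum_{l=1}^J\PP_{\theta_l,\phi_0}\bigl(|\tilde\omega-\omega|\le\tau\rho\bigr).
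\]
A ball of radius $\tau\rho$ has $\mu_s$-measure at most $C(\tau\rho)^{m-1}$. Integrating in $\omega$ and using Fubini's theorem, we obtain
\[
1-\mathcal E_s(\tilde\omega,\tau\rho)\le\gamma/3+\zeta_T+C\tau^{m-1}.
\]
This is at most $\gamma$ when $\tau$ is a small constant and $T$ is large.

\subsubsection{Upper bounds}

The values of $X_{t+1}(i)$ at the successive occurrences $t$ of a fixed context $u$ are independent Bernoulli variables with mean $\phi(\omega\cdot z(u))$. Apply Hoeffding's inequality to the first $M$ of them, for every $M\le T$ and every context of age at most $\log_2T$. There are at most $(1+\log_2T)^N$ such contexts. Hence, with probability at least $1-CT^{-2}$,
\begin{equation}
\bigl|\hat p(u)-\phi(\omega\cdot z(u))\bigr|\le\sqrt{2\log T/M(u)}
\label{eq:hoeffding}
\end{equation}
for all of them that occur in the sample.

Let $k^-$ be the largest integer such that $k^-\le K-1$ and $\delta^{Nk^-}\ge T^{-1/8}$. Then $1\le k^-\le\log_2T$ and $4^{-k^-}\ge T^{-1/4}$. Divide the recording into blocks of $k^-+1$ bins. By \eqref{eq:reach}, the count $M(u)$ of a context of age at most $k^-$ stochastically dominates a binomial variable with mean at least $cT^{7/8}/\log T$. By the Chernoff bound, all these contexts are frequent with probability at least $1-CT^{-2}$.

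Suppose that both events hold. For frequent contexts the error in \eqref{eq:hoeffding} is less than $\frac12T^{-1/3}$, so $\omega$ is feasible. Next, let $z,z'\in\mathcal Z_{k^-}$ satisfy $\omega\cdot(z-z')\ge T^{-1/4}$. Then
\[
\phi(\omega\cdot z)-\phi(\omega\cdot z')\ge\tfrac\kappa2T^{-1/4}>2T^{-1/3},
\]
and feasibility forces $\hat\omega_T\cdot(z-z')>0$. In particular $\hat\omega_T$ is $k^-$-compatible with $\omega$. Lemma~\ref{lem:worst}(a) now gives the upper bound of item 2, since the error never exceeds $2$.

Under the hypothesis of item 1, take $z-z'=\pm e_j/2$. We find that $\hat\omega_T$ has the signs of $\omega$ on the support of $\omega$. It has no other nonzero entry, because $\omega$ is feasible and $\hat\omega_T$ has the fewest nonzero entries. This proves item 1.

Finally, the hypothesis of item 1 fails on a set whose $\mu_s$-measure tends to $0$. Outside that set, with probability at least $1-CT^{-2}$, the estimator lies in $\mathcal S_s$ and is $k^-$-compatible with $\omega$. Lemma~\ref{lem:pin}, with $\gamma/2$ in place of $\gamma$, gives the upper bound of item 3 and completes the proof.

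\subsection{Proof of Theorem \ref{thm3}}

For $\phi\in\Phi$ we have $\phi(0)=\phi_0(0)$, and so
\begin{equation}
\bigl|\PP_{\omega,\phi}(X_{t+1}(i)=0\mid\mathcal F_t)-2^{-\lambda}\bigr|\le CA_t2^{-A_t}.
\label{eq:silence}
\end{equation}
The right side is summable over the ages, and the conditional probability is always at least $\delta$.

\subsubsection{Lower bound}

Round $k$ up to an integer. Then either $k\ge K-1$, or $k<K-1$ and $T\le2^{(2\beta+\lambda)k}$. Work in the first two coordinates. Take $\omega$ from Lemma~\ref{lem:worst}(b) and a unit vector $\theta$ with
\[
|\theta-\omega|=\Delta:=k^{-2\beta-2}2^{-(\beta-1)k}.
\]

Distinct points $z=2^{-a}n$ and $z'=2^{-a'}n'$ of $\mathcal Z_k$ satisfy $|z-z'|\ge|z|/(3k)$. This is clear if $|z'|\le|z|/2$. Otherwise $2^{-a}$ and $2^{-a'}$ are both at least $|z|/(3k)$, and $z-z'$ is a nonzero point of $2^{-\max(a,a')}\ZZ^2$. It follows that $|\omega\cdot(z-z')|\ge\max(|z|,|z'|)/(39k^2)$. The closed intervals with centers $\omega\cdot z$ and radii $b_z=|z|/(80k^2)$, for $z\in\mathcal Z_k\setminus\{0\}$, are therefore disjoint and do not contain $0$.

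Fix a smooth function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$, and put
\[
g(v):=\sum_{z\in\mathcal Z_k\setminus\{0\}}\bigl((\theta-\omega)\cdot z\bigr)\,\chi\Bigl(\frac{v-\omega\cdot z}{b_z}\Bigr),\qquad\phi(v):=\phi_0(v+g(v)).
\]
The coefficient of the term $z$ is at most $80k^2\Delta b_z$ in modulus, and $b_z\ge2^{-k}/(80k^2)$. Hence
\[
\|g^{(j)}\|_\infty\le C\Delta k^2(k^22^k)^{j-1},\qquad1\le j\le\ell+1 .
\]
Interpolating between $j=\ell$ and $j=\ell+1$ bounds the H\"older constant of $g^{(\ell)}$ by $C\Delta k^2(k^22^k)^{\beta-1}=Ck^{-2}$. The derivatives of orders $1,\dots,\ell$ obey the same bound, so $\phi\in\Phi^\beta$ for large $k$.

The models $(\omega,\phi)$ and $(\theta,\phi_0)$ agree at all ages up to $k$. If $k\ge K-1$, their laws coincide. Otherwise, since $\|g'\|_\infty\le C\Delta k^2$, their spiking probabilities at larger ages differ by at most $C\Delta k^32^{-k}$. The event $A_t>k$ requires $i$ to be silent in the last $\min(k,t)$ bins, and the age just before the $l$-th of these bins is at least $l-1$. By \eqref{eq:silence} this event has probability at most $C2^{-\lambda\min(k,t)}$. The chain rule therefore bounds the Kullback--Leibler divergence between the laws of the sample by
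\[
C\bigl(T2^{-\lambda k}+1\bigr)\Delta^2k^64^{-k}\le Ck^{2-4\beta}.
\]
This tends to $0$. Pinsker's inequality and \eqref{eq:twopoint} give a risk of at least $\Delta/4$.

\subsubsection{Upper bound}

Round $k$ down to an integer and discard data so that $T=\lfloor2^{(2\beta+\lambda)k}\rfloor$. Put $a=k-\ell-2$. For $n\in\{0,\dots,a\}^d$, consider the family of contexts
\[
\mathcal U(n):=\bigl\{(a+l,\,n+e):\ 1\le l\le\ell+1,\ e\in\{0,e_1,\dots,e_d\}\bigr\}.
\]
Their ages are at most $k-1\le K-1$. Let $\hat n$ maximize $\min_{u\in\mathcal U(n)}M(u)$.

Divide the recording into blocks of $k$ bins. Say that a block \emph{opens with $n$} if $i$ spikes in its first bin and is silent in the next $a$ bins, and the context is then $(a,n)$. By \eqref{eq:silence}, each block opens with some $n$ with conditional probability at least $c2^{-\lambda k}$. By the Chernoff bound and the pigeonhole principle, with probability at least $1-CT^{-2}$, some $n$ opens at least $M_0:=\lfloor c\,2^{2\beta k}k^{-d-1}\rfloor$ blocks.

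Now fix $n$ and $e$. After an opening with $n$, there is conditional probability at least $\delta^{N(\ell+1)}$ that $i$ stays silent for the remaining $\ell+1$ bins while the others show the configuration $e$ and then stay silent. This produces the contexts $(a+l,n+e)$ for all $l\le\ell+1$. Among the first $M_0$ openings with $n$ in the infinite trajectory, at least $cM_0$ continue in this way, except with probability $\exp(-cM_0)$. Take a union bound over $n$ and $e$, and use \eqref{eq:hoeffding}. With probability at least $1-CT^{-2}$,
\begin{equation}
\bigl|\hat p(u)-\phi(\omega\cdot z(u))\bigr|\le k^C2^{-\beta k}\qquad\text{for all }u\in\mathcal U(\hat n).
\label{eq:local}
\end{equation}

We finish by Richardson extrapolation. Let $w_1,\dots,w_{\ell+1}$ solve the Vandermonde system in which $\sum_lw_l2^{-lj}$ equals $1$ for $j=1$ and $0$ for the other $j\in\{0,\dots,\ell\}$. By Taylor's formula, uniformly in $\phi\in\Phi^\beta$ and $|v|\le1$,
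\[
\Bigl|\sum_{l=1}^{\ell+1}w_l\,\phi(2^{-l}v)-\phi'(0)v\Bigr|\le C|v|^\beta .
\]
Apply this to $v=2^{-a}\omega\cdot(\hat n+e)$, for which $|v|\le Ck2^{-k}$. On the event \eqref{eq:local}, the vector $R$ with entries
\[
R_j:=2^a\sum_{l=1}^{\ell+1}w_l\bigl[\hat p(a+l,\hat n+e_j)-\hat p(a+l,\hat n)\bigr]
\]
satisfies $|R-\phi'(0)\omega|\le k^C2^{-(\beta-1)k}$. Take $\tilde\omega=R/|R|$, or $e_1$ when this is undefined. Since $\phi'(0)\ge\kappa/2$, inequality \eqref{eq:normalize} bounds the risk by $k^C2^{-(\beta-1)k}+CT^{-2}$. The second term is negligible, and the proof is complete.

\section{Final remarks}
\label{sec8}

The two kinds of inference made by \citet{FPSP24} depend differently on the spiking rate function. The signed interaction neighborhood can still be recovered when that function is unknown. Consistent estimation of the weights, even up to a common factor, is impossible for every finite memory bound. Unbounded memory restores consistency over the class $\Phi$, but at a logarithmic rate, both in the worst case and for typical weights.

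Several questions remain. For $m=2$, the lower bounds of the typical case hold with the same proofs. We have not proved the matching upper bounds, because Lemma~\ref{lem:pin} needs non-parallel vectors in $\ZZ^{m-1}$. The powers of $k$ in Theorem~\ref{thm3} do not match. All results are for fixed $N$, and we have neither optimized the constants nor examined them numerically. Finally, the leak is assumed known, and the doubling of the exponent uses its particular form, in which all spikes received since the last reset are discounted by the same power of two. Other leak functions produce other sets $\mathcal Z_k$ and need a separate analysis.

\end{document}
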